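# A Short Proof of Yao's Existence Theorem for the Generalized Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao's existence theorem for the complementarity problem on a closed convex cone in a real Hilbert space, for upper semicontinuous mappings with nonempty compact convex values that satisfy Karamardian's condition, is derived from one application of the Kakutani–Fan fixed point theorem, with no subsequent limiting argument.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $CC(H)$ is the collection of its nonempty compact convex subsets. For $A,B\subset H$, we write $\overline{\mathrm{co}}\,A$ for the closed convex hull of $A$, and $A-B=\{a-b \mid a\in A,\ b\in B\}$. A mapping $F$ from a set $K\subset H$ into $CC(H)$ is *upper semicontinuous* if $\{x\in K\mid F(x)\subset O\}$ is open in $K$ whenever $O$ is open in $H$. Its graph is $G(F)=\{(x,y)\mid x\in K,\ y\in F(x)\}$, and $F(A)=\bigcup_{x\in A}F(x)$. When $K$ is a closed convex cone with vertex at $0$, put

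$$K^*=\{y\in H\mid \langle v,y\rangle\ge 0 \text{ for all } v\in K\}.$$

The *generalized complementarity problem* asks for $x\in K$ and $y\in F(x)$ with

$$y\in K^*,\qquad \langle x,y\rangle=0. \tag{1}$$

Karamardian [6] proved an existence theorem for single-valued $F$ under a coercivity condition relative to a compact set $D$, and Saigal [13] treated point-to-set mappings in finite dimensions. Yao [15, Theorem 2.2] obtained the Hilbert space theorem considered here. His proof has two stages. He first solves variational inequalities on compact convex sets, by applying Fan's theorem [2] on a product space to a mapping built from $F$ and a set of minimizers. He then solves one such inequality for each finite subset of $K$, and reaches $K$ through the finite intersection property.

Related theorems in more general spaces appear in Itoh, Takahashi and Yanagi [5] and in Park and Chen [11], who start from a general equilibrium theorem. A recent proof of the compact case in $\mathbb{R}^n$ uses continuous approximation and a passage to the limit [4]. The truncation method (see [3] and [9, Theorem 5]) needs only one compact problem. However, it requires some point of $K$ to have a compact neighborhood in $K$, which already fails for the nonnegative cone of $\ell^2$.

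The aim of this note is to replace both stages of Yao's proof by a single fixed point. We write down in advance a compact convex set $C\subset K$ that contains $D$ and the projection of $D-F(D)$ onto $K$. At the fixed point, the projections onto $C$ and onto $K$ then agree, and this solves (1).

The contribution is this choice of $C$, which we have not seen elsewhere. The substitution $w=x-y$ used below is the familiar one behind Shi's Wiener–Hopf equations [14] and Robinson's normal maps [12]; see Noor [10] for a point-to-set version. The use of coercivity to place the solution in $D$, and the final passage from a variational inequality to (1), are as in [6, 15].

## 2. The Main Result

We use three standard facts.

**(a)** If $F:K\to CC(H)$ is upper semicontinuous, then $G(F)$ is closed in $K\times H$, and $F(A)$ is compact for each compact $A\subset K$ [1, pp. 110–112].

**(b)** The closed convex hull of a compact subset of $H$ is compact [8].

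**(c)** If $A\subset H$ is nonempty, closed and convex, then each $w\in H$ has a unique nearest point $P_Aw$ in $A$. The mapping $P_A$ is continuous, and for $x\in A$ and $y\in H$ we have [7, Chapter I, §2]

$$x=P_A(x-y)\quad\Longleftrightarrow\quad \langle u-x,y\rangle\ge0\ \text{ for all } u\in A. \tag{2}$$

We also use the Kakutani–Fan theorem [2, Theorem 1], in its closed graph form (see [1, Corollary, p. 112]). Apart from the elementary fact (c), all of these tools are also used in [15].

**Theorem 2.1 (Kakutani–Fan).** *If $W\in CC(H)$, and $T:W\to CC(H)$ has a closed graph and satisfies $T(W)\subset W$, then $w\in T(w)$ for some $w\in W$.*

We can now prove Yao's theorem.

**Theorem 2.2.** *Let $K\subset H$ be a closed convex cone with vertex at $0$, let $F:K\to CC(H)$ be upper semicontinuous, and let $D\subset K$ be nonempty and compact. Assume that to each $x\in K\setminus D$ there corresponds $z\in D$ with*

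$$\langle x-z,y\rangle>0\qquad\text{for all } y\in F(x). \tag{3}$$

*Then (1) holds for some $x\in D$ and $y\in F(x)$.*

**Proof.** Put

$$C=\overline{\mathrm{co}}\,\bigl(D\cup P_K(D-F(D))\bigr),\qquad W=\overline{\mathrm{co}}\,\bigl(C-F(C)\bigr).$$

Then $D\subset C\subset K$, and $C,W\in CC(H)$ by (a), (b) and the continuity of $P_K$. For $w\in W$, the set

$$T(w)=P_Cw-F(P_Cw)$$

is a nonempty compact convex subset of $W$. The graph of $T$ is closed, being the inverse image of $G(F)$ under the continuous mapping $(w,v)\mapsto(P_Cw,\,P_Cw-v)$ on $W\times W$. So Theorem 2.1 gives a point

$$w=x-y,\qquad\text{where } x=P_Cw \text{ and } y\in F(x).$$

By (2) with $A=C$, we have $\langle x-z,y\rangle\le0$ for every $z\in D$, so (3) forces $x\in D$. Hence $w\in D-F(D)$, and therefore $P_Kw\in C$. Since the point of $K$ nearest to $w$ lies in the subset $C$, it is also the point of $C$ nearest to $w$. That is, $P_Kw=x$. Now (2) with $A=K$ gives

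$$\langle u-x,y\rangle\ge0\qquad\text{for all } u\in K. \tag{4}$$

Taking $u=x+v$ with $v\in K$ shows that $y\in K^*$, and taking $u=0$ and $u=2x$ shows that $\langle x,y\rangle=0$. ∎

The cone property enters only after (4). Under the same assumptions on $F$ and $D$, the proof therefore solves the variational inequality (4) on any closed convex set $K\subset H$. It also shows that (3) is needed only for $x\in C\setminus D$.

A fixed point argument is to be expected, because Theorem 2.2 contains Brouwer's theorem. Indeed, let $f$ be a continuous mapping of the closed unit ball $D\subset\mathbb{R}^n$ into itself, and take $K=\mathbb{R}^n$ and $F(x)=\{x-f(P_Dx)\}$. Then (3) holds with $z=0$. Since $K^*=\{0\}$, the resulting point $x\in D$ satisfies $f(x)=x$.
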